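# Optimal sampling rates for variable density compressive imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krahmer and Ward proved that order $s\log^3(s)\log^5(N)$ frequencies, drawn from an inverse square law, allow total variation minimization to reconstruct every $N\times N$ image up to the noise level and the best $s$-term approximation error of its gradient. Adcock, Dexter and Xu lowered the count to $s\log^2(s)\log^4(N)$. In this paper we show that order $s\log^2(N)$ frequencies suffice, with the density, the convex program and the error bound of Krahmer and Ward unchanged. This order is optimal for their density. For $s\le N^{2-c}$ it is optimal among all sets of frequencies and all reconstruction maps. The same number of samples suffices for $\ell_1$-minimization in the Haar basis. The proof does not use the restricted isometry property. It rests on a counting theorem for the sets on which a sparse trigonometric polynomial can concentrate.

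## 1 Introduction

Magnetic resonance imaging, radar and radio astronomy produce data that, after discretization, are Fourier coefficients of an unknown image. Every coefficient has an acquisition cost, so one would like to know how many are needed and where to take them. Compressive sensing [9] suggests that the answer should be governed by the sparsity of the image gradient, and should depend only logarithmically on the resolution. We determine this dependence up to a constant factor.

### 1.1 Total variation and partial frequency measurements

Candès, Romberg and Tao [9] showed that uniformly random frequencies allow the recovery of a signal with an exactly sparse gradient. Needell and Ward [18] obtained stable guarantees for images by relating total variation to the decay of Haar coefficients. Krahmer and Ward [15] brought this approach to Fourier measurements. They drew $m\gtrsim s\log^3(s)\log^5(N)$ frequencies from an inverse square law and obtained a stable and robust error bound for all images simultaneously.

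Poon [20] used only order $s\log N$ samples, but her guarantee concerns one fixed image and has several logarithmic factors in the error bound. The best uniform guarantee in the literature known to us is that of Adcock, Dexter and Xu [1], which requires $m\gtrsim s\log^2(s)\log^4(N)$.

The uniform results rely on the restricted isometry property (RIP) for bounded orthonormal systems. Following [6, 14, 7], Burstein, Iosevich and Krause [8] recently proved the RIP for subsampled flat unitary matrices of order $n$ with $s\log(2s)\log(2en/s)$ rows. A bound of this order, inserted in the argument of [1], would save one factor of $\log s$. The last factor of $\log s$ cannot be removed from the general theory, because Walsh matrices require it [4].

### 1.2 Contributions of this paper

We prove the theorem of Krahmer and Ward under the condition $m\gtrsim s\log^2(N)$, and we prove a matching lower bound. One logarithm counts the dyadic frequency scales. The other is the cost of sparse recovery within one scale.

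The upper bound has three steps.

1. We show that the frequencies which let an $s$-sparse polynomial on $\mathbb Z_q$, $q$ prime, concentrate on a set of measure $\alpha$ lie in one of only $q^{O(\alpha s)}$ short lists. This step uses the cyclic structure of the group.
2. We deduce that the level sets of the Fourier transform of an image gradient are captured by a small family of sets.
3. We bound one empirical process that involves all scales and all levels together, so that summing over them costs nothing.

Several ingredients are borrowed. Organizing such estimates by amplitude levels goes back to [6, 14]; see also [7, 8]. The first step uses Maurey's empirical method [19] and sampling along random arithmetic progressions, as in sparse Fourier algorithms [13]. Its rigidity argument was suggested by rank bounds for design matrices [3]. The second step uses matching pursuit [17] and a halving induction of Rademacher–Menshov or Christ–Kiselev type [10]. The reduction to a strengthened Sobolev inequality follows [18], and the commutation of differences with Fourier sampling is used as in [9, 20, 1]. A logarithmic gap between Fourier and general linear measurements, related to our lower bound, was shown for Besov classes by Siegel [21].

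### 1.3 Outline

Section 2 fixes notation and Section 3 states the main results. Section 4 lists the known results that we use. Sections 5 and 6 contain the first two steps above. Section 7 contains the third step and the proofs of the main results. Section 8 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $\mathrm e(\xi)=e^{2\pi\mathrm i\xi}$ and $\xi_+=\max(\xi,0)$. Logarithms are natural. The letters $C,c$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive absolute constants.

Images are arrays $f\in\mathbb C^{N\times N}$ with $N=2^p\ge4$, and $\|f\|_r$ is the entrywise $\ell_r$-norm. The error of best $s$-term approximation in $\ell_1$ is $\sigma_s(\cdot)_1$. As in [15], $\nabla f$ is the array of differences between horizontally or vertically adjacent pixels, and $\|f\|_{TV}=\|\nabla f\|_1$.

We also use the periodic differences $\partial f=(\partial_1f,\partial_2f)$. A difference across the boundary is at most the variation along its row or column. Hence
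$$\|f\|_{TV}\le\|\partial f\|_1\le2\|f\|_{TV},\qquad \|\partial f\|_1\le4\|f\|_1.\tag{2.1}$$

### 2.2 Bases and measurements

Let $\mathcal H$ be the orthonormal bivariate Haar transform. For $0\le n<p$, let $Q_n$ be the orthogonal projection onto the Haar wavelets supported on squares of side $2^{-n}N$.

The unitary Fourier transform is
$$\hat f(k)=\frac1N\sum_xf(x)\,\mathrm e(-k\cdot x/N),\qquad k\in\{-N/2+1,\dots,N/2\}^2 .$$
The sampling density of [15] is
$$\eta(k)=C_N\min\Big(C_0,\frac1{k_1^2+k_2^2}\Big)\asymp\frac1{(1+|k|^2)\log N},\tag{2.2}$$
where $C_0$ is a fixed absolute constant and $C_N$ makes $\eta$ a probability distribution. For frequencies $\Omega=(\omega_1,\dots,\omega_m)$ put
$$\mathcal F_\Omega f=(\hat f(\omega_i))_{i=1}^m,\qquad \rho_i=\eta(\omega_i)^{-1/2},\qquad \mathcal Af=m^{-1/2}\rho\circ\mathcal F_\Omega f,$$
where $\circ$ is the entrywise product.

For $0\le j<p$ let $W_j=\{k:2^{j-1}<\|k\|_\infty\le2^j\}$, and let $P_j$ be the projection onto these frequencies. Put $\iota(k)=1$ if $|k_1|\ge|k_2|$ and $\iota(k)=2$ otherwise. The sets $\{k\in W_j:\iota(k)=\iota\}$ are called *cells*. Finally, define
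$$G_f(k)=N\,\widehat{\partial_{\iota(k)}f}(k)=N\big(\mathrm e(k_{\iota(k)}/N)-1\big)\hat f(k).$$
Then
$$|G_f(k)|\asymp|k|\,|\hat f(k)|,\qquad G_f(k)=\varphi(k)\cdot\partial f,\tag{2.3}$$
for vectors $\varphi(k)\in\mathbb C^{2N^2}$ with $\|\varphi(k)\|_\infty\le1$.

## 3 Main results

Our first result concerns total variation minimization.

**Theorem 3.1.** *Let $N=2^p$, $m$ and $s\ge1$ be integers with*
$$m\gtrsim s\log^2(N),\tag{3.1}$$
*and draw $\omega_1,\dots,\omega_m$ independently from $\eta$. With probability at least $1-2\exp(-cm/(s\log N))$, the following holds for all $f\in\mathbb C^{N\times N}$ and all $\varepsilon\ge0$. If $y=\mathcal F_\Omega f+\xi$ with $\|\rho\circ\xi\|_2\le\varepsilon\sqrt m$, then every*
$$f^\#\in\operatorname*{arg\,min}_g\|g\|_{TV}\quad\text{such that}\quad\|\rho\circ(\mathcal F_\Omega g-y)\|_2\le\varepsilon\sqrt m\tag{3.2}$$
*satisfies*
$$\|f-f^\#\|_2+\frac{\|f-f^\#\|_{TV}}{\sqrt s}\lesssim\frac{\sigma_s(\nabla f)_1}{\sqrt s}+\varepsilon .$$

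This saves a factor of $\log^3(s)\log^3(N)$ over [15] and a factor of $\log^2(s)\log^2(N)$ over [1]. The assumption $s\gtrsim\log N$ of [15] is not needed. The failure probability is below any prescribed power of $1/N$ once the constant in (3.1) is large enough.

The proof also covers the unweighted noise model of [1], in which $\rho_i$ is replaced by $N$ in both the hypothesis and the constraint. Since $\rho_i\lesssim N\sqrt{\log N}$, the noise term becomes $\varepsilon\sqrt{\log N}$, as it does there.

The second result improves the count $s\log^3(s)\log^2(N)$ that [15] gives for wavelet sparsity.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1 and with the same probability, for all $f$ and $\xi$, every minimizer $f^\#$ of $\|\mathcal Hg\|_1$ subject to the constraint in (3.2) satisfies*
$$\|f-f^\#\|_2\lesssim\frac{\sigma_s(\mathcal Hf)_1}{\sqrt s}+\varepsilon .$$

The third result shows that (3.1) cannot be weakened in Theorem 3.1, even without noise.

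**Theorem 3.3.** *Let $D\ge1$, and suppose that $\bar s=s/D^2$ satisfies $C\le\bar s\le N^2/C$. Call a set $\Omega$ of frequencies sufficient if some map $\Delta$ satisfies*
$$\|f-\Delta(\mathcal F_\Omega f)\|_2\le D\,\sigma_s(\nabla f)_1/\sqrt s\qquad\text{for all }f .$$

*(a) Every sufficient set has $|\Omega|\gtrsim\bar s\log^2(N^2/\bar s)$.*

*(b) If $m\le c\bar s\log^2N$, then $m$ independent draws from $\eta$ form a sufficient set with probability at most $CN^{-1/2}$.*

Both upper bounds follow from a strengthened Sobolev inequality.

**Theorem 3.4.** *Under (3.1), with probability at least $1-2\exp(-cm/(s\log N))$,*
$$\|u\|_2\le C\|\mathcal Au\|_2+\frac{\|u\|_{TV}}{\sqrt s}\qquad\text{for all }u\in\mathbb C^{N\times N}.$$

## 4 Background

### 4.1 Probabilistic tools

The first proposition collects the dual Sudakov inequality [16, Chapter 3], the Sudakov–Fernique inequality [2, Chapter 2], and a consequence of Gaussian concentration [5, Chapters 2 and 5].

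**Proposition 4.1.** *Let $g$ be a standard Gaussian vector in $\mathbb R^d$.*

*(a) For any seminorm $\|\cdot\|_*$, a Euclidean ball of radius $r$ can be partitioned into at most $\exp\big(C(r\,\mathbb E\|g\|_*/\epsilon)^2\big)$ sets of $\|\cdot\|_*$-diameter at most $\epsilon$.*

*(b) If two separable Gaussian processes have equal means and $\mathbb E(U_v-U_w)^2\le\mathbb E(U'_v-U'_w)^2$ for all $v,w$, then $\mathbb E\sup U\le\mathbb E\sup U'$.*

*(c) If $Y_1,\dots,Y_M$ are $\sigma$-Lipschitz functions of $g$, then $\mathbb E\max_iY_i\le\max_i\mathbb EY_i+\sigma\sqrt{2\log M}$.*

The next one combines symmetrization with Talagrand's inequality [5, Chapters 11 and 12].

**Proposition 4.2.** *Let $\mathcal G$ be a separable class of $[0,1]$-valued functions with means at most $v$. Let $\omega_i$ be i.i.d., and put $Z=\sup_{h\in\mathcal G}\sum_{i\le m}(\mathbb Eh-h(\omega_i))$. Then, with independent standard Gaussians $g_i$ and any $\lambda>0$,*
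$$\mathbb EZ\lesssim\mathbb E\sup_{h\in\mathcal G}\sum_ig_ih(\omega_i),\qquad \mathbb P\big(Z>2\mathbb EZ+C\sqrt{mv\lambda}+C\lambda\big)\le e^{-\lambda}.$$

### 4.2 Deterministic tools

**Proposition 4.3** ([11, 18]; see [15, Section 7]). *The $k$-th largest Haar coefficient of a mean-zero image $u$ has modulus at most $C\|u\|_{TV}/k$. Every Haar basis element has total variation at most $8$.*

**Proposition 4.4** (Warren [22]). *A system of $n$ real quadratic polynomials in $d\ge1$ variables has at most $(Cn)^d$ sign patterns in $\{-1,1\}^n$.*

**Proposition 4.5** (Garnaev–Gluskin [12]). *If $1\le r<n$, every subspace of $\mathbb R^n$ of codimension at most $r$ contains a vector $v\ne0$ with $\|v\|_2^2\gtrsim\min\{1,\log(en/r)/r\}\,\|v\|_1^2$.*

## 5 Short lists for large Fourier coefficients

Let $q\ge5$ be prime and let $\mu$ be the uniform probability measure on $\mathbb Z_q$. For $F:\mathbb Z_q\to\mathbb C$ put $\widehat F(a)=\int F(t)\mathrm e(-at/q)\,d\mu(t)$. The *spectrum* of $F$ is the support of $\widehat F$, and $F_S$ is the part of $F$ with frequencies in $S$. The norm $\|F\|_{L^2}$ is taken with respect to $\mu$.

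For $z=(t,b)\in\mathbb Z_q^2$ define
$$c_a(z)=\cos\big(2\pi(at+b)/q\big).$$
Writing $\mathbb E_z$ for the uniform average over $\mathbb Z_q^2$, we have $\mathbb E_zc_ac_{a'}=\frac12\delta_{aa'}$. Until Theorem 5.6 we fix $\gamma,\theta\in(0,1]$ and $\alpha\in[1/q,1]$.

### 5.1 Counting rigid tuples

**Definition 5.1.** Let $n\ge\theta^{-2}\log q$ and $0\le k\le n$ be integers. For $z_1,\dots,z_k\in\mathbb Z_q^2$ put
$$H(a)=\frac1n\sum_{i\le k}c_a(z_i),\qquad X(a)=(H(a)-\theta)_+,\qquad D_i=\sum_aX(a)c_a(z_i).$$
The tuple is *rigid* if

- (R1) $\#\{a:H(a)\ge\theta/2\}\le8/(\alpha\theta^2)$;
- (R2) $\sum_aX(a)^2\le1/\alpha$;
- (R3) $D_i\ge\gamma/\alpha$ for all but at most $n/\log q$ indices $i$.

Condition (R3) says that most points lie where a polynomial built from the tuple itself is large. The next lemma shows that this costs a factor of about $\alpha$ per point, as it would for a fixed polynomial.

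**Lemma 5.2.** *There are at most $(\alpha q^2)^k\exp(Cn/\gamma^2)$ rigid $k$-tuples.*

*Proof.* Write $z_i=(t_i,b_i)$, and put
$$\xi_i(a)=X(a)\,\mathrm e\big((at_i+b_i)/q\big),\qquad \xi_i^0=\frac1q\sum_a\xi_i(a).$$
Then $\operatorname{Re}\xi_i^0=D_i/q$. Below, $M$ runs through $1,2,4,\dots$, we set $\ell=M\alpha q\ge1$, and $j$ denotes an integer.

*Step 1: a random progression.* For $\ell<q/2$ let
$$R_i=\sum_{r\ge1}\frac1{r!}\Big|\sum_{|j|\le\ell}(j/\ell)^r\big(\xi_i(j)-\xi_i^0\big)\Big|.$$
Call a rigid tuple *regular* if, for all $M$ with $\ell<q/2$,
$$\sum_iR_i^2\le C_1^2nM^{3/2},\qquad\#\{|j|\le\ell:H(j)\ge\theta/2\}\le C_1M/\theta^2.\tag{5.1}$$

For $u,d\in\mathbb Z_q$ with $d\ne0$, apply the bijection $(t,b)\mapsto(dt,b+ut)$ to every point of a tuple. This preserves rigidity, and it replaces $H(j)$ and $\xi_i(j)$ by $H(u+jd)$ and $\xi_i(u+jd)$.

If $(u,d)$ is uniform on $\mathbb Z_q^2$, the points $u+jd$ with $|j|\le\ell$ are uniform and pairwise independent. There are at most $3\ell$ of them. By (R2) and Minkowski's inequality, the resulting $R_i$ satisfies $\mathbb ER_i^2\le9M$. By (R1), the count in (5.1) has mean and variance at most $24M/\theta^2$.

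Now apply Markov's and Chebyshev's inequalities and sum over $M$. If $C_1$ is a large constant, then with probability at least $1/2$ we have $d\ne0$ and the new tuple is regular. By double counting, at least half of all rigid tuples are regular.

*Step 2: clusters.* Fix $b_1,\dots,b_k$, the set $I=\{i:D_i<\gamma/\alpha\}$, and the values $t_i$ for $i\in I$. There are at most $q^k2^ne^n$ choices. Let $\mathcal T\subset\mathbb Z_q^k$ consist of the vectors $t$ that give regular tuples with these data. It suffices to prove
$$|\mathcal T|\le(\alpha q)^k\exp(Cn/\gamma^2).\tag{5.2}$$

For $t,t'\in\mathcal T$, let $\tau_i=\tau_i(t,t')\in(-\pi,\pi)$ be congruent to $2\pi(t_i'-t_i)/q$ modulo $2\pi$. An *$M$-cluster* is a subset of $\mathcal T$ in which all pairs satisfy
$$\ell\|\tau\|_2\le\kappa_M\sqrt n,\qquad\text{where }\kappa_M=72\,C_1\gamma^{-1}M^{-1/4}.$$
Cutting the circle into arcs of length at most $1/(\alpha q)$ partitions $\mathcal T$ into at most $(8\alpha q)^k$ sets, each of which is a $1$-cluster.

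We claim that for $\ell<q/2$, every $M$-cluster splits into at most
$$\exp\big(C\gamma^{-2}nM^{-1/4}+C\gamma^{-1}\theta^{-2}\big)\tag{5.3}$$
sets, each of which is a $2M$-cluster.

*Step 3: three subdivisions.* Write $\kappa=\kappa_M$. First, fix $t^0$ in the cluster and classify $t$ by the integer vector nearest to $\ell\tau(t^0,t)$. This vector has $\ell_1$-norm at most $4\kappa^2n$. For any $0<\lambda<1$, the number of such vectors is at most
$$\lambda^{-4\kappa^2n}\Big(\frac{1+\lambda}{1-\lambda}\Big)^n .$$
With $\lambda=M^{-1/4}/2$, this is at most $\exp(C\gamma^{-2}nM^{-1/4})$. Within each class, all pairs satisfy $\ell\|\tau\|_\infty\le1$.

Second, choose a new base point $t^0$ in the class, and let $\tau=\tau(t^0,t)$. For $|j|\le\ell$, Taylor expansion gives $H_t(j)-H_{t^0}(j)=\langle v(t),w_j\rangle$, where
$$v(t)=\Big(\frac{(\ell\tau_i)^r}{\sqrt{n\,r!}}\Big)_{i\le k,\,r\ge1},\qquad w_j=\Big(\frac{(j/\ell)^r\cos^{(r)}\big(2\pi(jt_i^0+b_i)/q\big)}{\sqrt{n\,r!}}\Big)_{i\le k,\,r\ge1}.$$
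We have $\|v(t)\|_2\le2\kappa$ and $\|w_j\|_2\le2$. Project $v(t)$ onto the span of the $w_j$, and apply Proposition 4.1(a) to the seminorm $\max_j|\langle\cdot,w_j\rangle|$. Its Gaussian mean is at most $C\sqrt{\log q}$. We obtain at most $\exp(C\kappa^2\theta^{-2}\log q)\le\exp(C\kappa^2n)$ parts, in each of which
$$\max_{|j|\le\ell}|H_t(j)-H_{t'}(j)|\le\theta/2 .$$
Pick $t^1$ in such a part, and let $J=\{|j|\le\ell:H_{t^1}(j)\ge\theta/2\}$. Then $|J|\le C_1M/\theta^2$ by (5.1). For every $t$ in the part, $X_t(j)=0$ whenever $|j|\le\ell$ and $j\notin J$.

Third, apply Proposition 4.1(a) to the seminorm $(\sum_{j\in J}\langle\cdot,w_j\rangle^2)^{1/2}$, whose Gaussian mean is at most $2\sqrt{|J|}$. This gives at most $\exp(C\gamma^{-1}\theta^{-2})$ smaller parts, in each of which
$$\sum_{j\in J}\big(H_t(j)-H_{t'}(j)\big)^2\le\gamma M\kappa^2/216.\tag{5.4}$$
The total number of parts is bounded by (5.3).

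*Step 4: each part is a $2M$-cluster.* Let $t,t'$ lie in one part, and put $\tau=\tau(t,t')$ and $\Delta=\ell\|\tau\|_2/\sqrt n$. We have
$$\sum_{|j|\le\ell}X_t(j)\big(H_t(j)-H_{t'}(j)\big)=\frac1n\sum_i\operatorname{Re}\sum_{|j|\le\ell}\xi_i(j)\big(1-e^{\mathrm ij\tau_i}\big).$$
Since $|\ell\tau_i|\le1$, replacing $\xi_i(j)$ by $\xi_i^0$ changes the inner sum by at most $|\ell\tau_i|R_i$. After this replacement the sines cancel, and the real part of the inner sum is
$$\frac{D_i}q\sum_{|j|\le\ell}(1-\cos j\tau_i)\ge\frac{\gamma M}{12}(\ell\tau_i)^2 .$$
Here we used $1-\cos\lambda\ge\lambda^2/3$ for $|\lambda|\le1$, the bound $\sum_{|j|\le\ell}j^2\ge\ell^3/4$, and the fact that $\tau_i=0$ for $i\in I$. By (5.1) and Cauchy–Schwarz,
$$\sum_{|j|\le\ell}X_t(j)\big(H_t(j)-H_{t'}(j)\big)\ge\frac{\gamma M}{12}\Delta^2-C_1M^{3/4}\Delta .$$
Add the same inequality with $t$ and $t'$ exchanged. The difference $X_t-X_{t'}$ vanishes outside $J$, and its modulus is at most $|H_t-H_{t'}|$. Thus (5.4) gives
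$$\frac{\gamma M}6\Delta^2-2C_1M^{3/4}\Delta\le\frac{\gamma M\kappa^2}{216}.$$
Equivalently, $\Delta^2\le\kappa\Delta/6+\kappa^2/36$, so $\Delta\le\kappa/3$. Hence $2\Delta\le\kappa_{2M}$, which proves the claim.

*Step 5: conclusion.* Iterate until $\ell\ge q/2$, which takes at most $\log_2q$ steps. At that point the first subdivision of Step 3 produces singletons, because $t_i\ne t_i'$ implies $\ell|\tau_i|\ge\pi$. Multiply the bounds (5.3), and use $\sum_MM^{-1/4}\lesssim1$ and $\theta^{-2}\log q\le n$. This gives (5.2). ∎

### 5.2 From tuples to lists

**Definition 5.3.** A function $\nu:\mathbb Z_q^2\to[0,\infty)$ is *admissible* if $\mathbb E_z\nu\le1$ and $\mathbb E_z\nu^2\le1/\alpha$. Put
$$\tilde\nu(a)=\mathbb E_z\,\nu c_a,\qquad D_\nu(z)=\sum_a(\tilde\nu(a)-\theta)_+\,c_a(z).$$
An admissible $\nu$ is a *core* if $D_\nu(z)\ge3\gamma\max(1/\alpha,\nu(z))$ whenever $\nu(z)>0$.

For admissible $\nu$, Bessel's inequality gives
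$$\sum_a\tilde\nu(a)^2\le\tfrac12\mathbb E_z\nu^2\le1/(2\alpha).\tag{5.5}$$

**Lemma 5.4.** *The set $\{\tilde\nu:\nu\text{ a core}\}$ has an $\ell_\infty$-net of radius $\gamma\theta/4$ with at most $\exp(C\gamma^{-4}\theta^{-2}\log q)$ elements.*

*Proof.* Let $n=\lceil C_2\gamma^{-2}\theta^{-2}\log q\rceil$ with $C_2$ large. Given a core $\nu$, draw $z_1,\dots,z_n$ independently from $\mathbb Z_q^2\cup\{*\}$. A point $z$ has probability $\nu(z)/q^2$, and the symbol $*$ receives the remaining mass. Put $c_a(*)=0$, and define $H,X,D_i$ as in Definition 5.1.

Then $\mathbb EH=\tilde\nu$. By Hoeffding's inequality and a union bound, with probability at least $3/4$,
$$\|H-\tilde\nu\|_\infty\le\gamma\theta/8.\tag{5.6}$$
The set $S=\{a:\tilde\nu(a)\ge\theta/4\}$ has at most $8/(\alpha\theta^2)$ elements by (5.5). Under (5.6) it contains $\{H\ge\theta/2\}$, and $X\le|\tilde\nu|$. So (R1) and (R2) hold.

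For (R3), let $H^{(i)}$ be $H$ with $z_i$ replaced by an independent copy. Put
$$Y_i(z)=\sum_{a\in S}\big[(H^{(i)}(a)-\theta)_+-(\tilde\nu(a)-\theta)_+\big]c_a(z),\qquad w=\max(1/\alpha,\nu).$$
Under (5.6), for $z_i\ne*$,
$$D_i\ge D_\nu(z_i)-|Y_i(z_i)|-2|S|/n\ge2\gamma w(z_i)-|Y_i(z_i)|.$$
Thus $D_i<\gamma/\alpha$ forces $|Y_i(z_i)|>\gamma w(z_i)$.

The function $Y_i$ is independent of $z_i$, each $H^{(i)}(a)$ has variance at most $1/n$, and $\nu/w^2\le\alpha$. By orthogonality of the $c_a$,
$$\mathbb P\big(z_i\ne*,\ |Y_i(z_i)|>\gamma w(z_i)\big)\le\mathbb E\,\mathbb E_z\frac{\nu Y_i^2}{\gamma^2w^2}\le\frac{\alpha|S|}{2\gamma^2n}\le\frac1{4\log q}.$$
By Markov's inequality, with probability at least $3/4$ this happens for at most $n/\log q$ indices.

Let $E_\nu$ be the set of sequences that satisfy (5.6) and whose entries other than $*$ form a rigid tuple. We have shown that $\mathbb P(E_\nu)\ge1/2$.

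Let $\varpi$ be the measure with mass $1/(\alpha q^2)$ at each point of $\mathbb Z_q^2$ and mass $1$ at $*$. The density of $z_1$ with respect to $\varpi$ has squared $L^2(\varpi)$-norm at most $\alpha\mathbb E_z\nu^2+1\le2$. Cauchy–Schwarz therefore gives $\varpi^n(E_\nu)\ge2^{-n}/4$. By Lemma 5.2, the union of all the sets $E_\nu$ has $\varpi^n$-measure at most $2^n\exp(Cn/\gamma^2)$.

If $\|\tilde\nu-\tilde\nu'\|_\infty>\gamma\theta/4$, then $E_\nu$ and $E_{\nu'}$ are disjoint by (5.6). A maximal family with this separation has at most $\exp(Cn/\gamma^2)$ members, and it is the required net. ∎

**Lemma 5.5.** *There is a family of at most $\exp(C\gamma^{-5}\theta^{-2}\log q)$ sets $L\subset\mathbb Z_q$, each of size at most $4/(\alpha\theta^2)$, such that for every admissible $\nu$ one of them satisfies*
$$\sum_{a\notin L}(\tilde\nu(a)-2\theta)_+^2\le13\gamma/\alpha .$$

*Proof.* Let $\Phi(\chi)=\sum_a(\tilde\chi(a)-\theta)_+^2$ and $w=\max(1/\alpha,\nu)$. Note that $\mathbb E_zw\nu\le2/\alpha$. We remove cores from $\nu$ one at a time.

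Suppose that the current remainder $\nu'$ has $\Phi(\nu')>13\gamma/\alpha$. Maximize
$$\Phi(\chi)-6\gamma\,\mathbb E_zw\chi\qquad\text{over }0\le\chi\le\nu'.$$
Taking $\chi=\nu'$ shows that the maximum is at least $\gamma/\alpha$. The functional is convex, so the maximum is attained at a function $\chi=\nu'1_E$. Where $\chi(z)>0$, the partial derivative $q^{-2}(2D_\chi(z)-6\gamma w(z))$ must be nonnegative. Hence $\chi$ is a core. By (5.5), $\mathbb E_z\chi^2\ge2\Phi(\chi)\ge2\gamma/\alpha$. Replace $\nu'$ by $\nu'-\chi$ and repeat.

The removed cores have disjoint supports, so the process stops after at most $1/(2\gamma)$ steps. Write $\nu=\nu_1+\nu_0$, where $\nu_1$ is the sum of the cores and $\Phi(\nu_0)\le13\gamma/\alpha$.

Some sum $h$ of at most $1/(2\gamma)$ elements of the net in Lemma 5.4 satisfies $\|h-\tilde\nu_1\|_\infty\le\theta/8$. Let $L=\{h>\theta/2\}$. The number of possible sets $L$ is as claimed. On $L$ we have $\tilde\nu_1\ge3\theta/8$, so (5.5) gives the bound on $|L|$. Outside $L$ we have $\tilde\nu_1\le\theta$, and hence $(\tilde\nu-2\theta)_+\le(\tilde\nu_0-\theta)_+$. ∎

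**Theorem 5.6.** *Let $s\ge1$, $0<\delta\le1$ and $1/q\le\alpha\le1$. There is a family $\mathcal L_\alpha$ of at most $q^{C\delta^{-14}\alpha s}$ subsets of $\mathbb Z_q$, containing the empty set and each of size at most $C\delta^{-4}s$, with the following property. If $\|F\|_{L^2}\le1$ and the spectrum $S$ of $F$ has at most $s$ elements, then some $L\in\mathcal L_\alpha$ satisfies*
$$\|1_AF_{S'}\|_{L^2}\le\delta\qquad\text{whenever }S'\subset S\setminus L\text{ and }\mu(A)\le\alpha.\tag{5.7}$$

*Proof.* If $\alpha s\le\delta^2$, the empty set suffices, since $\|F_{S'}\|_\infty\le\sqrt s$. Otherwise use Lemma 5.5 with $\gamma=c\delta^2$ and $\theta=c\delta/\sqrt{\alpha s}$.

Let $U$ be supported on a set of measure at most $\alpha$, with $\|U\|_{L^2}\le1$. The function
$$\nu(t,b)=\frac{|U(t)|+\operatorname{Re}\big(U(t)\mathrm e(b/q)\big)}{2\sqrt\alpha}$$
is admissible, and $\tilde\nu=\operatorname{Re}\widehat U/(4\sqrt\alpha)$. Apply Lemma 5.5 in this way to each of $\pm U$ and $\pm\mathrm iU$, and let $L_U$ be the union of the four lists. For $c$ small,
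$$\sum_{a\in S\setminus L_U}|\widehat U(a)|^2\le8\,(208\gamma+64\theta^2\alpha s)\le\delta^2/4 .$$

Start with $L=\emptyset$. If (5.7) fails for some $S'$ and $A$, take $U=1_AF_{S'}/\|1_AF_{S'}\|_{L^2}$. By Parseval's identity,
$$\delta<\sum_{a\in S'}|\widehat F(a)||\widehat U(a)|\le\Big(\sum_{a\in S'\cap L_U}|\widehat F(a)|^2\Big)^{1/2}+\frac\delta2 .$$
Adding $L_U$ to $L$ thus increases $\sum_{a\in L}|\widehat F(a)|^2$ by at least $\delta^2/4$. After at most $4/\delta^2$ steps, (5.7) holds. We may therefore let $\mathcal L_\alpha$ consist of all unions of at most $16/\delta^2$ lists from Lemma 5.5. ∎

## 6 Level set estimates for polynomials and images

### 6.1 Approximation at all levels

Let $\mathcal D$ be the set of powers of two in $[1/q,1]$, and let $F^*$ be the decreasing rearrangement of $|F|$ on $[0,1]$. For $\alpha\in\mathcal D$ define the norm
$$\|F\|_{[\alpha]}=\alpha^{-1/2}\int_0^\alpha F^* .$$
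The average $F^{**}(\lambda)=\lambda^{-1}\int_0^\lambda F^*$ is nonincreasing, so $\|F\|_{[\alpha]}^2\le2\int_{\alpha/2}^\alpha(F^{**})^2$. Hardy's inequality then gives
$$\sum_{\alpha\in\mathcal D,\ \alpha\le\beta}\|F\|_{[\alpha]}^2\le8\int_0^\beta(F^*)^2.\tag{6.1}$$

A *model of size $d\ge0$* is a nonempty family $\mathcal M$ of at most $q^d$ linear spaces of functions on $\mathbb Z_q$, each of dimension at most $d$. We write $\operatorname{dist}_\alpha(F,\mathcal M)$ for the $\|\cdot\|_{[\alpha]}$-distance from $F$ to the union of these spaces. The sum of two models consists of all sums of a space from each. Sizes add under this operation.

**Theorem 6.1.** *For $s\ge1$ and $0<\epsilon\le1$ there are models $\mathcal M_\alpha$, $\alpha\in\mathcal D$, of size $C\epsilon^{-16}\alpha s$, such that every $F$ satisfies*
$$\Big(\sum_{\alpha\in\mathcal D}\operatorname{dist}_\alpha(F,\mathcal M_\alpha)^2\Big)^{1/2}\le\epsilon\Big(\|F\|_{L^2}+\frac{\|\widehat F\|_1}{\sqrt s}\Big).$$

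*Proof.* Keeping the $s'$ largest Fourier coefficients changes $F$ by at most $\|\widehat F\|_1/\sqrt{s'}$ in $L^2$. Take for $s'$ the least power of two above $8s/\epsilon^2$ and use (6.1). The theorem then reduces to the following claim.

*Claim.* If $s$ is a power of two and $0<\epsilon\le1$, there are models $\mathcal M_\alpha$ of size $C_3\epsilon^{-14}\alpha s$ such that $\sum_\alpha\operatorname{dist}_\alpha(F,\mathcal M_\alpha)^2\le\epsilon^2\|F\|_{L^2}^2$ whenever the spectrum $S$ of $F$ has at most $s$ elements.

We use induction on $s$, and normalize $\|F\|_{L^2}=1$. For $s=1$, use the $q$ lines spanned by characters when $\alpha\ge\epsilon^2/2$, and the zero space otherwise. The squared error is at most $\sum_{\alpha<\epsilon^2/2}\alpha\le\epsilon^2$.

*The models.* For $s\ge2$, let $\mathcal M'_\alpha$ be the models for $s/2$ and $0.97\epsilon$. They have size at most $0.77\,C_3\epsilon^{-14}\alpha s$. Take the families $\mathcal L_\alpha$ of Theorem 5.6 with $\delta=\epsilon/150$. Choose $\Lambda=C\delta^{-6}s$ so that every union $L$ of two lists satisfies $|L|\le\delta^2\Lambda$. Put $K_L(t)=\sum_{a\in L}\mathrm e(at/q)$.

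Let $\mathcal M''_\alpha$ consist of the spans of $\lfloor\Lambda\alpha\rfloor$ translates of $K_L$, repetitions allowed, where $L$ is a union of two members of $\bigcup_{\alpha'\le\alpha}\mathcal L_{\alpha'}$. Each family contains the empty set, so this union of families has at most $\prod_{\alpha'\le\alpha}|\mathcal L_{\alpha'}|$ members. Hence $\mathcal M''_\alpha$ has size $C\epsilon^{-14}\alpha s$, with $C$ independent of $C_3$. For $C_3$ large, $\mathcal M_\alpha=\mathcal M'_\alpha+\mathcal M''_\alpha$ has the required size.

*Splitting $F$.* If $|S|\le s/2$, the induction hypothesis suffices. Otherwise let $L_\alpha$ be the list that Theorem 5.6 assigns to $F$. Extend this notation by $L_2=S$, and by $L_\alpha=\emptyset$ for $\alpha<1/q$.

Let $\beta$ be the smallest power of two with $|S\cap L_\beta|>s/2$, and put $L=L_{\beta/2}\cup L_\beta$. Choose $S_1$ with
$$S\cap L_{\beta/2}\subset S_1\subset S\cap L,\qquad|S_1|=s/2 .$$
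Put $F_1=F_{S_1}$ and $F_2=F-F_1$. Each has at most $s/2$ frequencies.

*The range $\alpha<\beta$.* Approximate $F_1$ from $\mathcal M'_\alpha$, and approximate $F_2$ by zero. If this range is nonempty, then $\beta/2\ge1/q$, and (5.7) gives $\int_0^{\beta/2}(F_2^*)^2\le2\delta^2$. By (6.1),
$$\sum_{\alpha<\beta}\|F_2\|_{[\alpha]}^2\le16\delta^2 .$$

*The range $\alpha\ge\beta$.* Approximate $F_2$ from $\mathcal M'_\alpha$, and approximate $F_1$ by matching pursuit. Set $r_0=F_1$, choose $t_i$ to maximize $|r_i|$, and let
$$r_{i+1}=r_i-r_i(t_i)K_L(\cdot-t_i)/|L| .$$
All $r_i$ have spectrum in $L$, so $\|r_{i+1}\|_{L^2}^2=\|r_i\|_{L^2}^2-\|r_i\|_\infty^2/|L|$. The nonincreasing function $h(\lambda)=\min_{i\le\lambda}\|r_i\|_\infty^2$ therefore satisfies $\int_0^\infty h\le|L|$. Since $\|r\|_{[\alpha]}^2\le\alpha\|r\|_\infty^2$,
$$\sum_{\alpha\ge\beta}\operatorname{dist}_\alpha(F_1,\mathcal M''_\alpha)^2\le\sum_\alpha\alpha\,h(\Lambda\alpha)\le2|L|/\Lambda\le2\delta^2 .$$

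The two uses of the induction hypothesis concern disjoint ranges of $\alpha$. By the triangle inequality in $\ell_2(\mathcal D)$, the total error is at most
$$0.97\epsilon\big(\|F_1\|_{L^2}^2+\|F_2\|_{L^2}^2\big)^{1/2}+\sqrt{18}\,\delta\le\epsilon .\qquad∎$$

### 6.2 Level sets for images

To use Theorem 6.1 on $W_j$, let $R=2^{j+2}$ and choose a prime $q=q_j\in(R^2,2R^2]$. The map $k\mapsto k_1+Rk_2$ embeds $\{k\in\mathbb Z^2:\|k\|_\infty<R/2\}$ into $\mathbb Z_q$. We identify $W_j$ with its image. By (2.2),
$$\eta(B)\asymp\mu(B)/\log N\qquad\text{for }B\subset W_j.\tag{6.2}$$

Let $\psi(\lambda)=\min\{1,(2-2^{-j}|\lambda|)_+\}$. For an image $g$, extend $\hat g$ periodically and define $T_jg:\mathbb Z_q\to\mathbb C$ by
$$T_jg(k_1+Rk_2)=\psi(k_1)\psi(k_2)\,N\hat g(k)\qquad(\|k\|_\infty<R/2),$$
and by zero elsewhere. On the cell $\{k\in W_j:\iota(k)=\iota\}$ we have $T_j\partial_\iota v=G_v$.

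**Lemma 6.2.** *We have $\|\widehat{T_jg}\|_1\lesssim\|g\|_1$ and $\|T_j\partial_\iota v\|_{L^2}\lesssim\|v\|_2$.*

*Proof.* The kernel $V(\xi)=\sum_{r\in\mathbb Z}\psi(r)\mathrm e(r\xi)$ is a combination of two Fejér kernels. It satisfies $|V(\xi)|\lesssim R(1+R\operatorname{dist}(\xi,\mathbb Z))^{-2}$. If $g$ is the indicator of the pixel $x$, then
$$\widehat{T_jg}(a)=q^{-1}\,V(x_1/N+a/q)\,V(x_2/N+aR/q).$$
The points $(a/q,aR/q)$ are $1/(2R)$-separated on the torus. Indeed, $0<|a|<q/(2R)$ implies $1/(2R)\le|a|R/q<1/2$. Summing over $a$ gives $\|\widehat{T_jg}\|_1\lesssim R^2/q\le1$. The first bound follows by linearity.

For the second, use $|N\widehat{\partial_\iota v}(k)|\le\pi R|\hat v(k)|$ for $\|k\|_\infty<R/2$. Since $R\le2N$, each frequency occurs at most four times in this box. ∎

**Lemma 6.3.** *We have $\|P_jQ_n\|_{2\to2}\lesssim2^{-|j-n|/2}$.*

*Proof.* Let $j\ge n$ and $w=Q_nw$. Then $w$ is constant on dyadic squares of side $2^{-n-1}N$. A cyclic shift by $2^{-j-1}N$ along either axis therefore changes $w$ by at most $2\cdot2^{(n-j)/2}\|w\|_2$ in norm. At each $k\in W_j$, the multiplier of one of these two differences has modulus at least $\sqrt2$. This bounds $\|P_jw\|_2$ as claimed.

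Now let $j<n$ and $w=P_jw$. The projection $Q_n$ annihilates images that are constant on dyadic squares of side $2^{-n}N$. The discrete Poincaré inequality on these squares gives $\|Q_nw\|_2\lesssim2^{-n}N\|\nabla w\|_2\lesssim2^{j-n}\|w\|_2$. Take adjoints. ∎

Define
$$\mathcal U_s=\{u:\hat u(0)=0,\ \|\partial u\|_1\le1,\ \|u\|_2^2=1/s\},\qquad E=\frac1{s\log N}.$$
For $u\in\mathcal U_s$, (2.2) and (2.3) give $|G_u|\le1$ and $\sum_k\eta(k)|G_u(k)|^2\asymp E$.

**Theorem 6.4.** *There is a family $\mathcal B$ of sets of frequencies, containing the empty set, such that*
$$\#\{B\in\mathcal B:\eta(B)\le\beta\}\le\exp(1+C\beta s\log^2N)\qquad\text{for all }\beta\ge0,\tag{6.3}$$
*and such that for every $u\in\mathcal U_s$ there are $B_1,B_2,\ldots\in\mathcal B$ with*
$$\sum_{l\ge1}4^{-l}\eta(B_l)\lesssim E,\qquad\sum_{l\ge1}4^{-l}\eta\big(B_l\cap\{|G_u|\ge2^{-l}\}\big)\gtrsim E.\tag{6.4}$$

*Proof.* *Step 1: models on the cells.* Let $b$ be a large integer and $\epsilon>0$ a small number. Both are absolute constants, chosen below. Put $s'=\lceil s/\epsilon^2\rceil$. For a cell $W\subset W_j$, take the models of Theorem 6.1 on $\mathbb Z_{q_j}$ with parameters $s',\epsilon$, and multiply all their functions by $1_W$. Call the results $\mathcal M_{W,\alpha}$.

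Let $u\in\mathcal U_s$, and let $v$ be its best $s'$-term Haar approximation. Proposition 4.3 gives $\|u-v\|_2\lesssim1/\sqrt{s'}\le\epsilon\|u\|_2$. Put $v_j=\sum_{|n-j|\le b}Q_nv$. Then
$$\|\partial v_j\|_1\le16\sqrt{s'}\,\|v_j\|_2,\qquad\sum_j\|v_j\|_2^2\le(2b+1)\|u\|_2^2,\qquad\sum_j\|P_j(v-v_j)\|_2^2\lesssim2^{-b}\|u\|_2^2 .$$
The first bound follows from Proposition 4.3 and (2.1), the second from orthogonality, and the third from Lemma 6.3 and Young's inequality.

Apply Theorem 6.1 to $T_j\partial_\iota v_j$, using Lemma 6.2. Bound the remaining function $1_WG_{u-v_j}$ by (6.1) and (2.3). With $d_{W,\alpha}=\operatorname{dist}_\alpha(1_WG_u,\mathcal M_{W,\alpha})$, we obtain
$$\sum_{W,\alpha}d_{W,\alpha}^2\lesssim\sum_j\big(\epsilon^2\|v_j\|_2^2+\|P_j(u-v_j)\|_2^2\big)\lesssim(b\epsilon^2+2^{-b})\|u\|_2^2.\tag{6.5}$$

*Step 2: well approximated levels.* Let $\vartheta_{W,\alpha}$ be the largest $\vartheta\ge0$ with $\mu(|1_WG_u|\ge\vartheta)\ge\alpha/2$. The rearrangement of $1_WG_u$ is at most $\vartheta_{W,\alpha}$ on $(\alpha/2,\alpha]$. For the smallest $\alpha\in\mathcal D$, this bound holds on all of $(0,\alpha]$. Therefore
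$$\sum_{W,\alpha}\alpha\,\vartheta_{W,\alpha}^2\ge\sum_W\|1_WG_u\|_{L^2}^2\gtrsim\|u\|_2^2 .$$
Call $(W,\alpha)$ *good* if $d_{W,\alpha}<\sqrt\alpha\,\vartheta_{W,\alpha}/32$. Choose $b$ large and then $\epsilon$ small. By (6.5),
$$\sum_{(W,\alpha)\text{ good}}\alpha\,\vartheta_{W,\alpha}^2\gtrsim1/s.\tag{6.6}$$

For a good pair write $\vartheta=\vartheta_{W,\alpha}$. Some $F$ from $\mathcal M_{W,\alpha}$ satisfies $\int_0^\alpha(1_WG_u-F)^*<\alpha\vartheta/32$. It follows that $|1_WG_u-F|<\vartheta/4$ outside a set of measure $\alpha/8$. The set $B=\{|F|\ge3\vartheta/4\}\subset W$ thus satisfies
$$\mu(B)\ge\tfrac38\alpha,\qquad\mu\big(B\cap\{|G_u|\ge\vartheta/2\}\big)\ge\tfrac23\mu(B).\tag{6.7}$$

*Step 3: the family.* Call a set *basic* if, for some pair $(W,\alpha)$, it has $\mu$-measure at least $3\alpha/8$ and equals $\{|F|\ge1\}$ for some $F$ from $\mathcal M_{W,\alpha}$. This notion does not depend on $u$. The sets in (6.7) are basic, as one sees by rescaling $F$.

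The model $\mathcal M_{W,\alpha}$ has size $d=C\alpha s$. If $d<1$, it contains only the zero space and gives no basic set. Suppose $d\ge1$. In each space of the model, the quantities $|F(k)|^2-1$, $k\in W$, are quadratic polynomials in at most $2d$ real variables. A slight dilation of $F$ makes them all nonzero without changing $\{|F|\ge1\}$. Since $q_j\le8N^2$, Proposition 4.4 shows that the pair gives at most $N^{Cd}$ basic sets. By (6.2), each has $\eta(B)\gtrsim d/(s\log N)$.

There are $O(\log^2N)$ pairs $(W,\alpha)$. Hence, for $\Gamma=Cs\log^2N$ with $C$ large,
$$\sum_{B\text{ basic}}e^{-\Gamma\eta(B)}\le1 .$$
Let $\mathcal B$ consist of all disjoint unions of basic sets. Then
$$\sum_{B\in\mathcal B}e^{-\Gamma\eta(B)}\le\prod_{B\text{ basic}}\big(1+e^{-\Gamma\eta(B)}\big)\le e,$$
which implies (6.3).

*Step 4: the sets $B_l$.* Assign to each good pair the integer $l\ge1$ with $2^{-l}\le\vartheta_{W,\alpha}/2<2^{1-l}$. For each $W$ and $l$, retain only the pair with the largest $\alpha$. This changes (6.6) by at most a constant factor.

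Let $B_l$ be the union of the sets (6.7) over the retained pairs of level $l$. These sets lie in different cells, so $B_l\in\mathcal B$. The second bound in (6.4) follows from (6.2), (6.6) and (6.7). Moreover, (6.2) and (6.7) give $\eta(B_l)\lesssim\eta(|G_u|\ge2^{-l})$. Thus $\sum_l4^{-l}\eta(B_l)\lesssim\sum_k\eta(k)|G_u(k)|^2\lesssim E$. ∎

## 7 Recovery guarantees

### 7.1 A preliminary lemma for the proof of Theorem 3.4

For $l\ge1$ and $\zeta\in\mathbb C$ let
$$\phi_l(\zeta)=2^{-l}\min\{(2|\zeta|-2^{-l})_+,\,2^{-l}\}.$$
This function is $2^{1-l}$-Lipschitz. It vanishes for $|\zeta|\le2^{-l-1}$ and equals $4^{-l}$ for $|\zeta|\ge2^{-l}$. In particular,
$$\sum_l\phi_l(\zeta)\le6|\zeta|^2.\tag{7.1}$$

**Lemma 7.1.** *Let $\varphi_1,\dots,\varphi_m\in\mathbb C^d$ satisfy $\|\varphi_i\|_\infty\le1$. For $1\le l\le L$, let $\mathcal B_l$ be a nonempty family of at most $e^{h_l}$ subsets of $\{1,\dots,m\}$, each of size at most $n_l$. Then, with independent standard Gaussians $g_i$,*
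$$\mathbb E\sup_{\|w\|_1\le1,\ B_l\in\mathcal B_l}\ \sum_ig_i\sum_l1_{B_l}(i)\,\phi_l(\varphi_i\cdot w)\lesssim\Big(\sum_l4^{-l}n_l\Big)^{1/2}\Big(\log(4d)+\sum_l4^{-l}h_l\Big)^{1/2}.$$

*Proof.* We first give each level its own Gaussians. Fix $i$ and two choices of the parameters, and let $\Delta_l$ be the difference between the two values of $1_{B_l}(i)\phi_l(\varphi_i\cdot w)$. For any $\zeta$, at most one $l$ has $0<\phi_l(\zeta)<4^{-l}$. So $\Delta_l\in\{0,\pm4^{-l}\}$ with at most two exceptions, and $|\sum_l\Delta_l|\le4\max_l|\Delta_l|$.

By Proposition 4.1(b), the expectation in the lemma is at most $4V_1(0)$, where
$$V_l(v)=\mathbb E\sup_{\|w\|_1\le1}\Big[\operatorname{Re}(v\cdot w)+\sum_{r=l}^L\max_{B\in\mathcal B_r}\sum_{i\in B}g_{ir}\,\phi_r(\varphi_i\cdot w)\Big]$$
and the $g_{ir}$ are independent standard Gaussians.

We now remove the levels one at a time. If the set $B\in\mathcal B_l$ is fixed, the supremum is a Lipschitz function of the $g_{ir}$ with constant at most $\sigma_l=\sum_{r\ge l}4^{-r}\sqrt{n_r}$. By Proposition 4.1(c), moving the maximum over $\mathcal B_l$ outside the expectation costs at most $\sigma_l\sqrt{2h_l}$.

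For fixed $B$, condition on the $g_{ir}$ with $r>l$. Apply Proposition 4.1(b), using the Lipschitz bound for $\phi_l$. This yields
$$V_l(v)\le\sigma_l\sqrt{2h_l}+\max_{B\in\mathcal B_l}\mathbb E\,V_{l+1}\Big(v+2^{1-l}\sum_{i\in B}\zeta_i\varphi_i\Big),\tag{7.2}$$
where the real and imaginary parts of the $\zeta_i$ are independent standard Gaussians.

For $\lambda>0$ let
$$\Psi(v)=\frac1\lambda\log\sum_{a=1}^d\sum_{r=0}^3\exp\big(\sqrt2\,\lambda\operatorname{Re}(\mathrm i^rv_a)\big).$$
Then $V_{L+1}(v)=\|v\|_\infty\le\Psi(v)$. For $|B|\le n_l$, Jensen's inequality gives
$$\mathbb E\,\Psi\Big(v+2^{1-l}\sum_{i\in B}\zeta_i\varphi_i\Big)\le\Psi(v)+4\lambda\,4^{-l}n_l .$$
Backward induction in (7.2) therefore shows that
$$V_1(0)\le\frac{\log(4d)}\lambda+4\lambda\sum_l4^{-l}n_l+\sqrt2\sum_l\sigma_l\sqrt{h_l}.$$
By Young's inequality,
$$\sum_l\sigma_l\sqrt{h_l}=\sum_{l\le r}2^{l-r}\big(2^{-r}\sqrt{n_r}\big)\big(2^{-l}\sqrt{h_l}\big)\le2\Big(\sum_l4^{-l}n_l\Big)^{1/2}\Big(\sum_l4^{-l}h_l\Big)^{1/2}.$$
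Optimizing over $\lambda$ completes the proof. ∎

### 7.2 Proof of Theorem 3.4

We first show that, with probability at least $1-e^{-cmE}$,
$$\|u\|_2\lesssim\|\mathcal Au\|_2\qquad\text{whenever }\hat u(0)=0\text{ and }\|\partial u\|_1\le\sqrt s\,\|u\|_2.\tag{7.3}$$
Every image satisfies $\|\partial u\|_1\le4N\|u\|_2$, so we may assume that $s\le16N^2$. By homogeneity it suffices to treat $u\in\mathcal U_s$.

**Reduction to few profiles.** Write the second bound in (6.4) as "at least $2c_1E$". Choose an integer $1\le L\lesssim\log N$ with $4^{-L}\le c_1E$. Every $u\in\mathcal U_s$ then gives a function
$$h_u=\sum_{l\le L}1_{B_l}\,\phi_l(G_u)\qquad\text{with}\qquad\mathbb E_\eta h_u\ge c_1E .$$

Round $4^{-l}\eta(B_l)$ up to a positive integer multiple of $E/L$, and call the result $4^{-l}\beta_l$. We call $(\beta_l)_{l\le L}$ the *profile* of $u$. By (6.4), $\sum_l4^{-l}\beta_l\lesssim E$. A profile is thus described by $L$ positive integers with sum at most $CL$. There are at most $2^{CL}\le N^C$ profiles.

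**One profile.** Fix a profile, and let $\mathcal G$ be the class of functions
$$k\mapsto\sum_{l\le L}1_{B_l}(k)\,\phi_l(\varphi(k)\cdot w),\qquad\|w\|_1\le1,\quad B_l\in\mathcal B,\quad\eta(B_l)\le\beta_l .$$
By (2.3), it contains $h_u$ for every $u$ with this profile. Its members take values in $[0,1]$ and have means at most $CE$.

By (6.3), there are at most $e^{h_l}$ choices of $B_l$, where $h_l=1+C\beta_ls\log^2N$. Let $n_l$ be the largest number of indices $i$ with $\omega_i\in B_l$, over all these choices. Jensen's inequality and the binomial moment generating function give $\mathbb En_l\le h_l+2m\beta_l$. Condition (3.1) reads $mE\gtrsim\log N$. Hence
$$\sum_l4^{-l}h_l\lesssim\log N,\qquad\mathbb E\sum_l4^{-l}n_l\lesssim mE .$$

Let $Z$ be as in Proposition 4.2. Apply Lemma 7.1 conditionally on the sample, with $\varphi_i=\varphi(\omega_i)$ and $d=2N^2$. This gives
$$\mathbb EZ\lesssim\sqrt{mE\log N}.$$
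Take the constant in (3.1) large, and apply Proposition 4.2 with $\lambda$ a small multiple of $mE$. We obtain $Z\le c_1mE/2$ with probability at least $1-e^{-2cmE}$. Again by (3.1), this holds for all profiles at once with probability at least $1-e^{-cmE}$.

**The lower estimate.** On this event, (7.1) gives, for every $u\in\mathcal U_s$,
$$\frac6m\sum_i|G_u(\omega_i)|^2\ge\frac1m\sum_ih_u(\omega_i)\ge\frac{c_1}{2s\log N}.$$
By (2.2) and (2.3), $|G_u(k)|^2\lesssim|\hat u(k)|^2/(\eta(k)\log N)$. Thus $\|\mathcal Au\|_2^2\gtrsim1/s=\|u\|_2^2$, which is (7.3).

**The mean.** By Chernoff's inequality, the frequency $0$ is drawn at least $m\eta(0)/2$ times, except with probability $e^{-cm/\log N}$. In that case $|\hat u(0)|\le\sqrt2\,\|\mathcal Au\|_2$ for all $u$.

Let $u_0$ be $u$ minus its mean, so that $\|\mathcal Au_0\|_2\le\|\mathcal Au\|_2$. Either (7.3) applies to $u_0$, or $\|u_0\|_2\le\|\partial u\|_1/\sqrt s$. In both cases (2.1) gives
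$$\|u\|_2\le C\|\mathcal Au\|_2+2\|u\|_{TV}/\sqrt s .$$
Replacing $s$ by $4s$ proves the theorem. ∎

### 7.3 Proofs of Theorems 3.1 and 3.2

Apply Theorem 3.4 with $1024s$ in place of $s$, so that
$$\|w\|_2\le C\|\mathcal Aw\|_2+\frac{\|w\|_{TV}}{32\sqrt s}\qquad\text{for all }w.\tag{7.4}$$
Let $u=f-f^\#$. Both $f$ and $f^\#$ are feasible, which gives the tube constraint $\|\mathcal Au\|_2\le2\varepsilon$.

*Total variation.* Let $S$ index the $s$ largest entries of $\nabla f$. The inequality $\|f^\#\|_{TV}\le\|f\|_{TV}$ gives the cone constraint $\|(\nabla u)_{S^c}\|_1\le\|(\nabla u)_S\|_1+2\sigma_s(\nabla f)_1$. Therefore
$$\|u\|_{TV}\le2\sqrt s\,\|\nabla u\|_2+2\sigma_s(\nabla f)_1 .$$

Each $\partial_\iota$ is a Fourier multiplier of modulus at most $2$, so $\|\mathcal A\partial_\iota u\|_2\le4\varepsilon$. Apply (7.4) to $\partial_1u$ and $\partial_2u$, and use (2.1):
$$\|\nabla u\|_2\le8C\varepsilon+\frac{4\|\partial u\|_1}{32\sqrt s}\le8C\varepsilon+\frac{\|u\|_{TV}}{4\sqrt s}.$$
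The last two displays give $\|u\|_{TV}\le32C\sqrt s\,\varepsilon+4\sigma_s(\nabla f)_1$. Inserting this in (7.4) with $w=u$ proves Theorem 3.1.

*Haar coefficients.* The cone constraint now gives $\|\mathcal Hu\|_1\le2\sqrt s\,\|u\|_2+2\sigma_s(\mathcal Hf)_1$. Proposition 4.3 gives $\|u\|_{TV}\le8\|\mathcal Hu\|_1$. By (7.4),
$$\|u\|_2\le2C\varepsilon+\tfrac12\|u\|_2+\frac{\sigma_s(\mathcal Hf)_1}{2\sqrt s},$$
and Theorem 3.2 follows. ∎

### 7.4 Proof of Theorem 3.3

If $\Omega$ is sufficient, then $\Delta(0)=0$. Consequently
$$\|u\|_2\le\|u\|_{TV}/\sqrt{\bar s}\qquad\text{whenever }\mathcal F_\Omega u=0.\tag{7.5}$$

For an integer $R\ge1$ and a frequency $k^0$, define $w$ by
$$\hat w(k)=\frac1R\prod_{\iota=1,2}\big(1-|k_\iota-k^0_\iota|/R\big)_+ .$$
We only use choices for which the support lies in the frequency grid. The image $w$ is a modulated product of two Fejér kernels, divided by $NR$. These kernels are nonnegative and have mean one. Hence
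$$\|w\|_2\ge\tfrac23,\qquad\|w\|_1=N/R,\qquad\|\partial w\|_1\lesssim1+|k^0|/R .$$
The last bound follows from Bernstein's inequality $\int_0^1|P'|\le2\pi\deg(P)\int_0^1|P|$, applied in each variable.

(a) Let $R$ be a power of two with $2\sqrt{\bar s}\le R\le N/8$, and take $k^0=(3R,0)$. Let $m_R$ be the number of points of $\Omega$ in the support of $\hat w$. These supports are disjoint for different $R$.

For $v\in\mathbb R^{R\times R}$ form the sum of cyclic translates
$$u=\sum_{z\in\{0,\dots,R-1\}^2}v_z\,w(\cdot-zN/R).$$
Then $\|u\|_{TV}\lesssim\|v\|_1$ and $\hat u(k)=\hat w(k)\sum_zv_z\mathrm e(-k\cdot z/R)$. The last sum is $R$-periodic in each variable, and $\hat w\ge1/(4R)$ on a full period. Thus $\|u\|_2\ge\|v\|_2/4$.

The condition $\mathcal F_\Omega u=0$ defines a subspace of $\mathbb R^{R^2}$ of codimension at most $r=2m_R+1$. On this subspace, (7.5) gives $\|v\|_2^2\lesssim\|v\|_1^2/\bar s$.

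If $r\ge R\sqrt{\bar s}$, then $r\gtrsim\bar s\log(R^2/\bar s)$ directly. Otherwise $r<R^2$. Since $\bar s$ exceeds a large constant, Proposition 4.5 then gives $r\gtrsim\bar s\log(eR^2/r)\gtrsim\bar s\log(R^2/\bar s)$. In both cases $m_R\gtrsim\bar s\log(R^2/\bar s)$. Summing over $R$ proves (a).

(b) For $\bar s\le N$ the claim follows from (a). For $\bar s>N$ take $R=\lceil7N/\sqrt{\bar s}\rceil$. Then $\|w\|_{TV}\le4N/R<\sqrt{\bar s}\,\|w\|_2$. By (7.5), a sufficient set must meet the support of $\hat w$, whatever the center $k^0$.

The square $[N/4,N/2]^2$ contains at least $c\bar s$ disjoint supports of this kind. Each has $\eta$-measure at most $C/(\bar s\log N)$. If $m\le c\bar s\log^2N$ with $c$ small, each is missed with probability at least $N^{-1/2}$. These events are pairwise negatively correlated. By Chebyshev's inequality, the probability that none is missed is at most $CN^{1/2}/\bar s\le CN^{-1/2}$. ∎

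## 8 Summary and outlook

Order $s\log^2N$ samples from the inverse square law are sufficient for uniform, stable and robust recovery by total variation minimization. They are also necessary for this density when $C\le s\le N^2/C$. For $s\le N^{2-c}$, no other choice of frequencies or of reconstruction map saves more than a constant factor.

Some questions remain. When $\log(N^2/s)$ is much smaller than $\log N$, Theorem 3.3(a) leaves room for other sampling patterns to do better. Our lower bound concerns gradient sparsity, and we do not claim that Theorem 3.2 is optimal. Finally, the constants obtained from Section 5 are large, so the results identify the order of the sample complexity and do not give practical sample counts.

## References

[1] B. Adcock, N. Dexter, Q. Xu. Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging. *SIAM J. Imaging Sci.* 14, 2021. arXiv:2009.08555.

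[2] R. Adler, J. Taylor. *Random Fields and Geometry.* Springer, 2007.

[3] B. Barak, Z. Dvir, A. Wigderson, A. Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. *STOC*, 2011.

[4] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, S. Rao. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. *FOCS*, 2019.

[5] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[6] J. Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 2116, 2014.

[7] S. Brugiapaglia, S. Dirksen, H. C. Jung, H. Rauhut. Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs. *Appl. Comput. Harmon. Anal.* 53, 2021.

[8] W. Burstein, A. Iosevich, B. Krause. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.

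[9] E. Candès, J. Romberg, T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. *IEEE Trans. Inform. Theory* 52, 2006.

[10] M. Christ, A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.* 179, 2001.

[11] A. Cohen, R. DeVore, P. Petrushev, H. Xu. Nonlinear approximation and the space $BV(\mathbb R^2)$. *Amer. J. Math.* 121, 1999.

[12] A. Garnaev, E. Gluskin. On widths of the Euclidean ball. *Soviet Math. Dokl.* 30, 1984.

[13] A. Gilbert, S. Guha, P. Indyk, S. Muthukrishnan, M. Strauss. Near-optimal sparse Fourier representations via sampling. *STOC*, 2002.

[14] I. Haviv, O. Regev. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.

[15] F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. *IEEE Trans. Image Process.* 23, 2014. arXiv:1210.2380.

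[16] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[17] S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. *IEEE Trans. Signal Process.* 41, 1993.

[18] D. Needell, R. Ward. Stable image reconstruction using total variation minimization. *SIAM J. Imaging Sci.* 6, 2013.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[20] C. Poon. On the role of total variation in compressed sensing. *SIAM J. Imaging Sci.* 8, 2015.

[21] J. W. Siegel. Nearly optimal bounds on the Fourier sampling numbers of Besov spaces. arXiv:2508.13991, 2025.

[22] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
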